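# Sharp Bounds on the Number of Projection Cuts in Cutting-plane and Decomposition Algorithms for Integer Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, in fixed dimension, how many projection cuts an outer-approximation algorithm can generate at integer points. Let the variables lie in $[-R,R]^n$, let $\epsilon$ be the feasibility tolerance, and let the cuts be retained across any number of problems that share a convex set. In the main range of $\epsilon$, the largest possible pool has order $R^{n(n-1)/(n+1)}\log^{n/(2n+2)}(1/\epsilon)$. For a single problem with a nonzero objective and $n\ge3$, the order is $R^{(n-1)(n-2)/n}\log(1/\epsilon)$. Matching upper and lower bounds are given for all $R\ge1$ and $0\le\epsilon\le1$. For mixed-integer programs, we show that at a fixed relative gap a polishing step visits only a sublinear power of the number of feasible integer assignments. The main tool extends Andrews' vertex bound to lattice points that need not be in convex position.

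## 1 Introduction

This paper concerns integer convex programs
$$\min\; c^\top x\quad\text{s.t. } x\in\mathcal P\cap\mathcal C,\; x\in\mathbb Z^n, \tag{ICP}$$
where $\mathcal P$ is a polytope and $\mathcal C$ is a non-empty compact convex set. Luo, Dey and Mehrotra [1] solve such programs through integer linear master problems. If a master solution $x_i$ lies outside $\mathcal C$, they compute $z_i=\mathrm{Proj}_{\mathcal C}\,x_i$ and add the *projection cut*
$$\ell_i(x):=u_i^\top(x-z_i)\le0,\qquad d_i=\|x_i-z_i\|,\quad u_i=(x_i-z_i)/d_i.\tag{1.1}$$
We call $d_i$ the *depth* of the cut.

Their decomposition algorithms repeat this procedure for every first-stage solution and scenario, and they remark that earlier cuts may be kept [1, Section 4]. We ask how large the resulting pool can become, and how much of it a single problem can produce.

**Algorithm 1** (projection cuts with a retained pool). Start with an empty pool. For each pair $(c,\mathcal P)$ in a given list:

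- **Step 1.** Minimize $c^\top x$ over the points of $\mathcal P\cap\mathbb Z^n$ that satisfy the pool. If there are none, go to the next pair.
- **Step 2.** If the solution is within distance $\epsilon$ of $\mathcal C$, report it and go to the next pair.
- **Step 3.** Otherwise add its cut (1.1) to the pool and return to Step 1.

**Assumption 1.** We have $n\ge2$, $R\ge1$ and $0\le\epsilon\le1$. The set $\mathcal C$ and all polytopes $\mathcal P$ lie in $[-R,R]^n$.

**Assumption 2.** Projections and master problems are solved exactly. Step 1 may return any optimal solution.

### 1.1 Justification of assumptions

For one problem and $\epsilon=0$, the method is Algorithm 1 of [1] on a pure integer program, where the polishing step has no effect. For $\epsilon>0$ it is Algorithm 6 of [1] with exact projections.

A list of problems with a common $\mathcal C$ arises when the nonlinear constraints involve only second-stage variables and are shared by the scenarios. The first-stage solution and the scenario then affect only $(c,\mathcal P)$. No tie-breaking rule is prescribed in [1], so we allow all of them. Continuous variables are introduced in Section 5.

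### 1.2 Literature review

Termination of outer approximation is usually proved by compactness, or by showing that no integer assignment repeats [1–5]. The latter gives $O(R^n)$ iterations. Baes et al. [6] point out the absence of an iteration analysis at a given accuracy. Hijazi et al. [7] give a binary example that needs exponentially many cuts as the dimension grows. Centerpoint methods need a number of queries logarithmic in $R$ for one problem [8], but they choose their own query points. We know of no earlier sharp bound in $R$ for cuts generated at master solutions.

Andrews [9] bounded the number of vertices of a lattice polytope by a power of its volume; see also [10]. Bárány and Larman [11] showed that the integer hull of a ball attains this order. The planar bound is applied layer by layer in the study of grid peeling [12]. These results do not apply directly here, because master solutions need not be in convex position, even when their depths are comparable.

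Several ideas in our proofs come from earlier work. Theorem 2.1 is a lattice counterpart of the packing bounds for Macbeath regions in [13]. Its proof adapts the sampling method of Clarkson and Shor [14]. Lemma 2.2 follows Dudley's packing argument [15], and the one-dimensional case of Corollary 2.1 follows Radzik's analysis of Newton's method [16]. Comparing facet areas with the lengths of integer normals goes back to [9].

### 1.3 Contributions of this paper

- A counting theorem is proved for integer points separated by cuts (Section 2). It contains Andrews' bound as a special case.
- The worst-case pool size is determined for all $R$ and $\epsilon$ (Section 3). The lower bound needs no ties. No other rule for generating cuts valid for $\mathcal C$ can save more than the logarithmic factor.
- The worst case for one problem is determined, and it has a smaller power of $R$ (Section 4).
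- The number of feasible polishing steps is bounded sharply, independently of the number of continuous variables (Section 5).

**Table 1.** The bounds for $n=3$ and $\epsilon=R^{-2}$.

| Quantity | Enumeration or packing | This paper |
|---|---|---|
| Retained pool | $O(R^3)$ | $\Theta(R^{3/2}\log^{3/8}R)$ |
| One problem, $c\neq0$ | $O(R^3)$ | $\Theta(R^{2/3}\log R)$ |

**Notations and definitions.** Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the dimension. The norm is Euclidean, $\log$ has base 2, and $G(K)$ is the number of integer points in $K$. We set
$$\beta_k=\frac{k-1}{k+1},\qquad \alpha_k=k\beta_k=k-1-\beta_k=\frac{(1+\beta_k)(k-1)}2,\qquad \Lambda_k=\log\Big(2+\frac{R^{-\beta_k}}\epsilon\Big).$$
Expressions containing $1/\epsilon$ are infinite when $\epsilon=0$. A set is *$w$-flat* if $v^\top x$ varies by at most $w$ on it for some nonzero integer vector $v$.

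We use the following classical facts, where $K\subset\mathbb R^k$ is a convex body and $\Gamma$ is a lattice. See [9] for (F1), [10, Lemma 2] for (F2), and [17] for the others.

- **(F1)** If $K$ is a polytope with integer vertices, it has $O(\mathrm{vol}(K)^{\beta_k})$ vertices.
- **(F2)** If $K\cap\Gamma$ affinely spans $\mathbb R^k$, then $|K\cap\Gamma|\lesssim\mathrm{vol}(K)/\det\Gamma$.
- **(F3)** If $K$ has no interior integer point, it is $\omega_k$-flat for a constant $\omega_k$.
- **(F4)** There are a point $o$ and a centered ellipsoid $E$ with $o+E\subseteq K\subseteq o+kE$.
- **(F5)** The product of the successive minima of $\Gamma$ is $O(\det\Gamma)$. For primitive $v\in\mathbb Z^n$, the lattice $\Gamma_v=v^\perp\cap\mathbb Z^n$ has determinant $\|v\|$.

## 2 A Counting Theorem for Integer Points Separated by Cuts

**Definition 2.1.** A *block* is a finite sequence of points $x_i\in\mathbb R^k$ and affine functions $\sigma_i$ such that
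$$\sigma_i(x_j)\ge0\ \text{ for all } i,j,\qquad\sigma_i(x_i)\le1,\qquad\sigma_i(x_j)\ge4\ \text{ for } i<j.$$

The vertices of a polytope form a block, and so do the points $5,5^2,5^3,\dots,5^N$ on a line. The next two lemmas are proved in Appendix A.

**Lemma 2.1.** *Let $Z$ be a translate of a lattice in $\mathbb R^k$, and let $K$ be compact and convex. Then $\mathrm{conv}(K\cap Z)$ has $O(|K\cap Z|^{\beta_k})$ vertices.*

**Lemma 2.2.** *Let $k\ge2$. A block in $[-R,R]^k$ with all $\|\nabla\sigma_i\|\le g$ has $O(1+(Rg)^{(k-1)/2})$ points.*

**Theorem 2.1.** *Let $k\ge2$. A block of integer points with convex hull $K\subset\mathbb R^k$ has $O(G(K)^{\beta_k})$ points.*

*Proof.* For a compact convex set $S=-S$ and a positive integer $s$,
$$G(sS)\le(2s)^kG(S).\tag{2.1}$$
Indeed, if two integer points of $sS$ are congruent modulo $2s$, their difference divided by $2s$ is an integer point of $S$.

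For $x\in K$ let $S_x=(K-x)\cap(x-K)$, and define the Macbeath region $M_i=x_i+\frac12S_{x_i}$. An affine function that is nonnegative on $K$ stays, on $M_i$, between $\frac12$ and $\frac32$ times its value at $x_i$. For $i<j$ we thus have $\sigma_i\le\frac32$ on $M_i$ and $\sigma_i\ge2$ on $M_j$. Hence the regions are pairwise disjoint.

Put $b_i=G(M_i)\ge1$. Let $y=x_i+\xi/2$ with $\xi\in S_{x_i}$, and let $w\in S_y$. Then
$$x_i\pm\tfrac23w=\tfrac23(y\pm w)+\tfrac13(x_i-\xi)\in K.$$
So $S_y\subseteq\frac32S_{x_i}$, and (2.1) gives
$$G(kS_y)\le(6k)^kb_i\qquad\text{for all }y\in M_i.\tag{2.2}$$

Fix $b\in\{1,2,4,\dots\}$. Let $I_b=\{i:b\le b_i<2b\}$, and let $Y$ be the set of integer points in $\bigcup_{i\in I_b}M_i$. Then $|Y|\ge b|I_b|$. Choose a prime $p$ between $4(6k)^kb$ and $8(6k)^kb$. Draw $a\in\mathbb F_p^k$ and $r\in\mathbb F_p$ uniformly and independently, and set
$$Z=\{x\in\mathbb Z^k:a^\top x\equiv r\pmod p\}.$$
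This set is empty or a translate of a lattice. We claim that each $y\in Y$ is a vertex of $\mathrm{conv}(K\cap Z)$ with probability at least $1/(2p)$.

By (2.2), $G(kS_y)\le p/2$. No nonzero integer vector $w\in kS_y$ is divisible by $p$, since the segment $[0,w]$ would then contain more than $p$ integer points. By the union bound, with probability at least $\frac12$ all these vectors satisfy $a^\top w\not\equiv0$. The event $y\in Z$ has probability $1/p$ and is independent of $a$.

Suppose both events occur and $y$ is not a vertex. By Carathéodory's theorem, $y=\mu y'+(1-\mu)y''$ with $y'\in(K\cap Z)\setminus\{y\}$, $y''\in K$ and $\frac1{k+1}\le\mu<1$. For $w=y'-y$ this gives $y\pm w/k\in K$. Thus $w\in kS_y$ and $a^\top w\equiv0$, a contradiction. This proves the claim.

Lemma 2.1 and Jensen's inequality now give
$$\frac{b|I_b|}{2p}\lesssim\mathbb E\,|K\cap Z|^{\beta_k}\le\Big(\frac{G(K)}p\Big)^{\beta_k}.$$
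Since $p\asymp b$, we have $|I_b|\lesssim(G(K)/b)^{\beta_k}$. Summing over $b$ completes the proof, as $\beta_k>0$. ∎

**Definition 2.2.** A *cut sequence* consists of points $x_i$ and affine functions $\ell_i$ such that $d_i:=\ell_i(x_i)>0$, $\ell_i(x_j)\le0$ for $i<j$, and $\ell_i(x_j)\le d_j$ for all $i,j$.

**Observation 1.** Subsequences of a cut sequence are cut sequences. The terms with $3T/4<d_i\le T$ form a block with $\sigma_i=4(1-\ell_i/T)$.

**Corollary 2.1.** *Consider a cut sequence of $N$ integer points in a compact convex set $K\subset\mathbb R^k$, and let $\kappa=\max d_i/\min d_i$. Then*
$$N\lesssim G(K)^{\beta_k}\log(2\kappa)\ \text{ if }k\ge2,\qquad N\lesssim\log(2\kappa\,G(K))\ \text{ if }k=1.$$

*Proof.* For $k\ge2$, combine Observation 1 with Theorem 2.1.

For $k=1$, only the last function can be constant. By symmetry it suffices to treat the subsequence of decreasing functions. Its steps $s_i=x_{i+1}-x_i$ lie in $[1,G(K)]$. The slope of $\ell_{i+1}$ has absolute value at least $d_{i+1}/s_{i+1}$, so
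$$d_i\ge\ell_{i+1}(x_i)\ge d_{i+1}(1+s_i/s_{i+1})\ge2d_{i+1}\sqrt{s_i/s_{i+1}}.$$
Thus $d_i/\sqrt{s_i}$ at least halves at each step. ∎

## 3 The Size of the Retained Pool

An *$\epsilon$-chain* for $\mathcal C$ is a sequence of integer points of $[-R,R]^n$ whose projection cuts satisfy $d_i>\epsilon$ and $\ell_i(x_j)\le0$ for $i<j$. It is a cut sequence, because $\ell_i\le\mathrm{dist}(\cdot,\mathcal C)$.

**Observation 2.** The points at which Algorithm 1 generates cuts form an $\epsilon$-chain. Conversely, every $\epsilon$-chain is generated, without ties, by the list $\mathcal P_i=\{x_i\}$. A decomposition algorithm meets this list when it has binary first-stage variables $s_i$ with $\sum s_i=1$, cost $\sum i\,s_i$, and linking constraint $x=\sum s_ix_i$.

### 3.1 Upper bounds

**Proposition 3.1.** *The length $N$ of an $\epsilon$-chain satisfies $N\lesssim(R/\epsilon)^{(n-1)/2}$ and $N\lesssim R^{n-1}$. Moreover, for every $0<\delta\le1$,*
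$$N\lesssim(R/\delta)^{(n-1)/2}+\delta R^{n-1}+R^{\alpha_{n-1}}\delta^{-(n+2)/n}\log(2+\delta/\epsilon).\tag{3.1}$$

*Proof.* All depths are $O(R)$. By Observation 1 and Lemma 2.2, there are $O((R/T)^{(n-1)/2})$ cuts with depth in $(3T/4,T]$. Summing shows that $O((R/\delta)^{(n-1)/2})$ cuts have depth above $\delta$. The choice $\delta=\epsilon$ gives the first assertion.

Let $K$ be the convex hull of the points with $d_i\le\delta$, and put $\Lambda'=\log(2+\delta/\epsilon)$. If $K$ is not full-dimensional, it lies in a lattice hyperplane and $G(K)\lesssim R^{n-1}$. Corollary 2.1 in that hyperplane then gives (3.1). For $n=2$, its extra term $\log R$ is absorbed by the first term of (3.1).

Now let $K$ be full-dimensional. For a facet $F$, let $v_F$ be its primitive outer normal and $A_F=\mathrm{vol}_{n-1}(F)/\|v_F\|$. Monotonicity of surface area gives
$$\sum_FA_F\|v_F\|\lesssim R^{n-1}.\tag{3.2}$$

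If $d_i\le\delta$, then $x_i+\delta u_i\notin K$, because $\ell_i\le\delta$ on $K$. The largest ball in $K$ centered at $x_i$ therefore has radius below $\delta$. It touches a facet $F$, so $x_i$ lies in the prism $F-[0,\delta]\,v_F/\|v_F\|$.

The integer points of this prism lie in at most $1+\lfloor\delta\|v_F\|\rfloor$ translates of $F$. Each translate contains at most $|(F-F)\cap\Gamma_{v_F}|\lesssim A_F$ integer points, by (F2), (F4) and (F5). By (3.2), the facets with $\|v_F\|\ge1/\delta$ account for $O(\delta R^{n-1})$ points. For $\delta=1$ there are no other facets, which proves $N\lesssim R^{n-1}$.

If $\|v_F\|<1/\delta$, all integer points of the prism lie in $F$ itself. For $n\ge3$, Corollary 2.1 bounds the number of chain points there by $O(A_F^{(n-2)/n}\Lambda')$. Distinct facets have distinct normals, so Hölder's inequality gives, for these facets,
$$\sum_FA_F^{\frac{n-2}n}\le\Big(\sum_FA_F\|v_F\|\Big)^{\frac{n-2}n}\Big(\sum_{v\in\mathbb Z^n,\ 0<\|v\|<1/\delta}\|v\|^{-\frac{n-2}2}\Big)^{\frac2n}\lesssim R^{\alpha_{n-1}}\delta^{-\frac{n+2}n}.$$

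For $n=2$ there are $O(\delta^{-2})$ such facets, each with $O(\Lambda'+\log A_F)$ chain points. Since $\log A_F\le\delta\|v_F\|A_F+1/(\delta\|v_F\|)$, their total is $O(\delta^{-2}\Lambda'+\delta R)$. ∎

### 3.2 Lower bounds

We first build a long chain in one hyperplane, and then arrange many copies of it around a sphere.

**Lemma 3.1.** *Let $k=n-1$. There is a constant $a_0\in(0,\frac14]$ with the following property. Let $\Gamma\subset\mathbb R^k$ be a lattice whose nonzero vectors have length at least 1. Let $t\ge1$, $1\le L\le t^{1+\beta_k}$ and $0<\theta\le1$. Set $h=a_0t^{-\beta_k}$ and*
$$\mathcal E=\{(p,y)\in\mathbb R^k\times\mathbb R:\ y\ge\theta h\,e^{(\|p\|-t)/h}\}.$$
*Then some translate of $\Gamma$ contains $N\gtrsim t^{\alpha_k}L/\det\Gamma$ points $p_i$, with $t-Lh\le\|p_i\|\le t$, such that the projection cuts of $x_i=(p_i,0)$ for the convex set $\mathcal E$ satisfy*
$$\ell_i(x_j)\le0\ \ (i<j),\qquad\theta he^{-L-1}<d_i\le\theta,\qquad\|u_i-(0,-1)\|\le\theta.$$

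*Proof.* Call a unit vector $\nu\in\mathbb R^k$ *bad* if some nonzero $w\in\Gamma$ has $\|w\|\le2\sqrt{th}$ and $|\nu^\top w|\le2h$. For $k=1$ no vector is bad. For $k\ge2$, each $w$ spoils a fraction $O(h/\|w\|)$ of the sphere. The lattice has $O(r^k)$ nonzero vectors of length at most $r$, so the bad fraction is
$$O\big(h(th)^{(k-1)/2}\big)=O\big(a_0^{(k+1)/2}\big).$$
Choose $a_0$ to make it at most $\frac12$.

Since $Lh\le t/4$, the part of the shell $t-Lh\le\|p\|\le t$ with good directions has volume $\gtrsim t^{k-1}Lh\asymp t^{\alpha_k}L$. By averaging, some translate of $\Gamma$ has the required number of points there.

Order these points by nonincreasing norm, and write $\nu_i=p_i/\|p_i\|$. For $i<j$, the vector $w=p_i-p_j$ satisfies $\|w\|^2\le2p_i^\top w\le2t\,\nu_i^\top w$. As $\nu_i$ is not bad,
$$\nu_i^\top p_j<\|p_i\|-2h\qquad(i<j).\tag{3.3}$$

Define $r_i$ and $s_i$ by $s_i=\theta e^{(r_i-t)/h}$ and $r_i+hs_i^2=\|p_i\|$. There is a unique solution by monotonicity. It satisfies $0<\|p_i\|-h<r_i<t$ and $\theta e^{-L-1}<s_i<\theta$.

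The point $z_i=(r_i\nu_i,hs_i)$ is on the boundary of $\mathcal E$, with outer normal $(s_i\nu_i,-1)$. Also $x_i-z_i=hs_i(s_i\nu_i,-1)$. Hence $z_i$ is the projection of $x_i$, and the bounds on $d_i$ and $u_i$ follow. On $y=0$ the cut reads $\nu_i^\top p\le r_i-h$. Later points satisfy it by (3.3). ∎

**Lemma 3.2.** *There is a constant $Q_0\ge1$ such that, for every $Q\ge Q_0$, there are $\lambda\asymp Q^{1/(n-1)}$, $\theta\asymp1/(Q\lambda)$ with $\theta\le1$, and a set $V$ of $\gtrsim Q^n$ primitive vectors with $Q\le\|v\|\le2Q$ satisfying:*

*(a) all successive minima of each $\Gamma_v$ lie between $\lambda$ and $O(\lambda)$;*

*(b) the vectors $v/\|v\|$ have pairwise distances at least $4\theta$.*

The proof is in Appendix A.

**Proposition 3.2.** *There are constants $a_1,R_1>0$ such that, for $R\ge R_1$ and $\epsilon\le a_1R^{-\beta_n}$, some polytope $\mathcal C\subseteq[-R,R]^n$ has an $\epsilon$-chain of length $\gtrsim\min\{R^{\alpha_n}\Lambda_n^{n/(2n+2)},R^{n-1}\}$.*

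*Proof.* Let $M$ be a large constant. For $L\ge1$ put
$$t=L^{n/(2n-2)},\qquad Q=\big(R/(Mt)\big)^{\beta_n},$$
so that $L=t^{1+\beta_{n-1}}$. Suppose $Q\ge Q_0$, and take $V,\lambda,\theta$ from Lemma 3.2. Then $R\theta\asymp Mt\lambda$ and $1/Q\asymp\theta\lambda$. Until $M$ is fixed, implied constants do not depend on it.

For $v\in V$ write $\nu=v/\|v\|$. Apply Lemma 3.1 to $\Gamma_v/\lambda$, whose determinant is $O(1)$. This gives $\gtrsim t^{n-1}$ points. Dilate the configuration by $\lambda$ and place it so that its points are integer points of the hyperplane $v^\top x=\lfloor R\|v\|/2\rfloor$, with $(0,-1)$ mapped to $\nu$.

By Lemma 3.2(a), a translation in $\Gamma_v$ brings the center of this copy within $O(\lambda)$ of the line $\mathbb R\nu$. Each $x_i$ and $z_i$ of the copy then has the form
$$\tfrac R2\nu+\xi,\qquad\|\xi\|\lesssim t\lambda,\quad|\nu^\top\xi|\lesssim\theta\lambda.\tag{3.4}$$

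Let $\ell_i$ be a cut of this copy, and let $w$ be a point $x_j$ or $z_j$ of another copy, with normal $\nu'$. Put $D=\|\nu-\nu'\|\ge4\theta$. From $\|u_i-\nu\|\le\theta$ and (3.4),
$$\ell_i(w)\le\tfrac R2\big(-\tfrac12D^2+\theta D\big)+O(Dt\lambda)\le-\tfrac18RD^2+O(Dt\lambda).$$
Since $RD\gtrsim Mt\lambda$, we can fix $M$ so large that
$$\ell_i(w)\le-\theta\lambda\tag{3.5}$$
and all points (3.4) lie in $[-R,R]^n$.

Let $\mathcal C$ be the subset of $[-R,R]^n$ satisfying all cuts of all copies. Each $z_j$ satisfies the cuts of its own copy by convexity, and the others by (3.5). Hence $z_j\in\mathcal C$. As $\ell_j\le0$ on $\mathcal C$, we have $z_j=\mathrm{Proj}_{\mathcal C}\,x_j$. Listing the copies one after another gives a chain of length
$$\gtrsim Q^nt^{n-1}\asymp R^{\alpha_n}t^{\beta_n}=R^{\alpha_n}L^{n/(2n+2)}.$$

Its depths exceed $\lambda\theta he^{-L-1}\asymp Q^{-1}t^{-\beta_{n-1}}e^{-L}$. Since $\beta_n\ge\beta_{n-1}$, this is at least $a_2R^{-\beta_n}e^{-L}$ for a constant $a_2>0$.

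Take the largest $L$ satisfying both $L\le\ln(a_2R^{-\beta_n}/\epsilon)$ and $Q\ge Q_0$. With $a_1=a_2/e$ and $R_1=MQ_0^{1/\beta_n}$, it is at least 1. If the first condition is tight, then $L\asymp\Lambda_n$. Otherwise $t\asymp R$, and the length is $\gtrsim R^{n-1}$. ∎

**Theorem 3.1.** *Under Assumptions 1 and 2, the largest number of cuts that Algorithm 1 can generate, over all sets $\mathcal C$ and all lists, is*
$$\Theta\Big(\min\Big\{(R/\epsilon)^{\frac{n-1}2},\ \ R^{\frac{n(n-1)}{n+1}}\Lambda_n^{\frac n{2n+2}},\ \ R^{n-1}\Big\}\Big).$$

*Proof.* Proposition 3.1 gives the first and third upper bounds. Put $\delta=R^{-\beta_n}\Lambda_n^{n/(2n+2)}$. If $\delta>1$, the second expression exceeds the third. Otherwise $\log(2+\delta/\epsilon)\lesssim\Lambda_n$, and each term of (3.1) is $O(R^{\alpha_n}\Lambda_n^{n/(2n+2)})$.

For $\epsilon\le a_1R^{-\beta_n}$, the lower bound follows from Proposition 3.2 and Observation 2. For larger $\epsilon$, let $q=\lceil(\epsilon R^{\beta_n}/a_1)^{1/(1+\beta_n)}\rceil$, so that $\epsilon/q\le a_1(R/q)^{-\beta_n}$. Apply Proposition 3.2 to $(R/q,\epsilon/q)$ and dilate by the integer $q$. This gives an $\epsilon$-chain of length $\gtrsim(R/q)^{\alpha_n}\asymp(R/\epsilon)^{(n-1)/2}$.

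If the radius used in either case is below $R_1$, the claimed order is constant. The one cut produced by $\mathcal P=\{\mathbf 0\}$ and $\mathcal C=\{(1,\dots,1)\}$ then suffices. ∎

**Remark 3.1.** Take $L=1$ in the construction, and select one point $x_i$ from each copy. By (3.5) and $d_i\le\theta\lambda$, the midpoint of any two selected points lies in $\mathcal C$. So no linear inequality valid for $\mathcal C$ removes two of them; this is the hiding-set argument of [18]. Every rule for generating such inequalities therefore needs $\gtrsim\min\{(R/\epsilon)^{(n-1)/2},R^{\alpha_n}\}$ cuts in the worst case.

## 4 The Number of Cuts for a Single Problem

Let the list consist of one pair $(c,\mathcal P)$ with $c\ne0$. Optimality of the master solutions then removes one dimension at each scale.

**Lemma 4.1.** *For every $T>0$, the iterates with $d_i\le T$ can be divided into $O(1)$ groups, each within distance $T/(20\sqrt n)$ of a hyperplane.*

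*Proof.* Let $x_N$ be the last iterate that generates a cut, and put $\mathcal P'=\{x\in\mathcal P:c^\top x\le c^\top x_N\}$. An interior integer point of $\mathcal P'\cap\mathcal C$ would be feasible for every master problem and cheaper than $x_N$. So there is none.

Master values are nondecreasing, so the iterates in question lie in $K=\mathcal P'\cap(\mathcal C+TB)$, where $B$ is the unit ball. If $K$ contains no ball of radius $2T$, then by (F4) it lies in a slab of width $4nT$. Slicing this slab gives the groups.

Otherwise $o+2TB\subseteq K$ for some $o$. Comparing support functions gives $o+TB\subseteq\mathcal C$, and hence $\frac12(o+K)\subseteq\mathcal P'\cap\mathcal C$. By (F3), $K$ is $2\omega_n$-flat. Its integer points thus lie on $O(1)$ hyperplanes. ∎

**Theorem 4.1.** *Let $n\ge3$. Under Assumptions 1 and 2, the largest number of cuts that Algorithm 1 can generate on one problem with $c\ne0$ is*
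$$\Theta\Big(\min\Big\{(R/\epsilon)^{\frac{n-2}2},\ \ R^{\frac{(n-1)(n-2)}n}\Lambda_{n-1},\ \ R^{n-1}\Big\}\Big).$$

*Proof.* Put $k=n-1$. Consider the iterates with $0.9T<d_i\le T$ in one group of Lemma 4.1, with hyperplane $H$. Choose a coordinate in which the unit normal of $H$ has absolute value at least $1/\sqrt n$. Deleting that coordinate maps $x_i$ to a point $p_i\in\mathbb Z^k$.

Let $\iota:\mathbb R^k\to H$ be the inverse of this deletion on $H$. It is affine and $\sqrt n$-Lipschitz, and $\|\iota(p_i)-x_i\|\le T/20$. Hence the points $p_i$ form a block with
$$\sigma_i=\tfrac4T\big(1.05\,T-\ell_i\circ\iota\big),\qquad\|\nabla\sigma_i\|\le4\sqrt n/T.$$
By Theorem 2.1 and Lemma 2.2, the number of cuts with depth in $(0.9T,T]$ is $O(\min\{R^{\alpha_k},(R/T)^{(k-1)/2}\})$.

Summing over $T=\epsilon(10/9)^s$, $s\ge1$, gives the first upper bound. The terms with $T\ge R^{-\beta_k}$ sum to $O(R^{\alpha_k})$, and there are $O(\Lambda_k)$ other terms. This gives the second bound. The third is in Proposition 3.1.

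For the lower bound, let $R\ge2$ and apply Lemma 3.1 with $\Gamma=\mathbb Z^k$, $\theta=1$ and $t=R/2$. If $\epsilon\le he^{-2}$, take
$$L=\min\{\ln(h/\epsilon)-1,\ t^{1+\beta_k}\}.\tag{4.1}$$
Translate the configuration by less than 1 in each $p$-coordinate so that the $p_i$ become integral. Minimize $y$ with $\mathcal P=[-R,R]^k\times[0,R]$ and $\mathcal C=\mathcal E\cap\mathcal P$. This set contains every $z_i$, so the cuts are unchanged.

Each $x_j$ satisfies the earlier cuts and has the least possible value $y=0$. The algorithm may therefore visit all these points in order. Their depths exceed $\epsilon$, and their number is $\gtrsim\min\{R^{\alpha_k}\Lambda_k,R^k\}$. Larger $\epsilon$ and small radii are handled as in Theorem 3.1, with $\alpha_k,\beta_k$ in place of $\alpha_n,\beta_n$. ∎

## 5 The Number of Polishing Steps for Mixed-Integer Programs

Now let $x=(p,y)\in\mathbb Z^k\times\mathbb R^m$ in (ICP), and define
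$$\phi(p)=\min\{c^\top(p,y):(p,y)\in\mathcal P\cap\mathcal C\}.$$
Let $G$ be the number of integer vectors $p$ with $\phi(p)<\infty$. Let $\Delta$ be the difference between the maximum and minimum of $c^\top x$ on $\mathcal P$.

Iteration $i$ finds a master solution $(p_i,y_i)$ of value $\gamma_i$. It is *feasible* if $\phi(p_i)<\infty$. The polishing step then computes $\phi(p_i)$ and adds cuts that raise the master value on the fiber $p=p_i$ to $\phi(p_i)$. Such cuts exist under a Slater condition, and we assume they are supplied.

All cuts are valid for $\mathcal P\cap\mathcal C$ and are retained. The method stops when the best polished value is within $\epsilon$ of $\gamma_i$. This covers Algorithm 1 of [1] with a gap tolerance, as well as classical outer approximation [2].

**Theorem 5.1.** *Let $k\ge2$ and $0<\epsilon\le\Delta$. The number of feasible iterations is*
$$O\big(G^{\frac{k-1}{k+1}}\log(2\Delta/\epsilon)\big),$$
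*with a constant that depends only on $k$. For every $R\ge2$ and every ratio $\Delta/\epsilon\ge e^2$, some run with $m=1$ and $p\in[-R,R]^k$ has $\gtrsim\min\{R^{\alpha_k}\log(\Delta/\epsilon),R^k\}$ feasible iterations.*

*Proof.* Let $I$ be the set of feasible iterations at which the method does not stop. No assignment repeats in $I$, so it is finite. Let $\bar\gamma$ be the master value at its last member. Then $\epsilon<\phi(p_i)-\bar\gamma\le\Delta$ for all $i\in I$.

Let $\phi_i(p)$ be the minimum of the objective over the fiber at $p$ of the master polytope after iteration $i$. This polyhedral convex function satisfies
$$\phi_i\le\phi,\qquad\phi_i(p_i)=\phi(p_i),\qquad\phi_i(p_j)\le\gamma_j\le\bar\gamma\quad(i<j\text{ in }I).$$
Let $\psi_i$ be an affine minorant of $\phi_i$ that is exact at $p_i$. The pairs $(p_i,\psi_i-\bar\gamma)$ form a cut sequence with $\kappa\le\Delta/\epsilon$. Apply Corollary 2.1, taking for $K$ the projection of $\mathcal P\cap\mathcal C$ on the $p$-space.

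For the lower bound, use the instance of Theorem 4.1 with $y\in[0,h]$ continuous, so that $\Delta=h$. Take $L$ from (4.1). In the coordinates of Lemma 3.1, $\phi(p_i)=he^{(\|p_i\|-t)/h}\in(\epsilon,h]$.

The polishing cut is the tangent plane of $\mathcal E$ above $p_i$. On $y=0$ it reads $\nu_i^\top p\le\|p_i\|-h$. By (3.3), later points satisfy this cut as well as the projection cut. The master value stays zero, and the method may visit all the $p_i$. ∎

## 6 Concluding Remarks

With tolerance zero, projection cuts can number $\Theta(R^{n-1})$, even for one problem when $n\ge3$. Any tolerance that is polynomially small in $R$ lowers this exponent, and the pool bound does not depend on the number of first-stage solutions or scenarios.

The lower bounds of Sections 4 and 5 use the freedom to choose among optimal master solutions, so a particular tie-breaking rule may do better. The lower bound of Section 3 holds for every such rule. We have not optimized the dependence of the constants on the dimension, and we have not analyzed inexact projections.

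## References

1. Luo, F., Dey, S., Mehrotra, S.: A cutting-plane and Benders' decomposition algorithm for two-stage distributionally robust convex programs. arXiv:2112.04160
2. Duran, M.A., Grossmann, I.E.: An outer-approximation algorithm for a class of mixed-integer nonlinear programs. Math. Program. 36 (1986)
3. Westerlund, T., Pettersson, F.: An extended cutting plane method for solving convex MINLP problems. Comput. Chem. Eng. 19 (1995)
4. Lubin, M., Yamangil, E., Bent, R., Vielma, J.P.: Polyhedral approximation in mixed-integer convex optimization. Math. Program. 172 (2018)
5. Tamm, E., Kronqvist, J.: Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897
6. Baes, M., Oertel, T., Wagner, C., Weismantel, R.: Mirror-descent methods in mixed-integer convex optimization. arXiv:1209.0686
7. Hijazi, H., Bonami, P., Ouorou, A.: An outer-inner approximation for separable mixed-integer nonlinear programs. INFORMS J. Comput. 26 (2014)
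8. Basu, A., Jiang, H., Kerger, P., Molinaro, M.: Information complexity of mixed-integer convex optimization. arXiv:2308.11153
9. Andrews, G.E.: A lower bound for the volume of strictly convex bodies with many boundary lattice points. Trans. Amer. Math. Soc. 106 (1963)
10. Dillon, T.: Small lattice polytopes have few vertices. arXiv:2606.30856
11. Bárány, I., Larman, D.G.: The convex hull of the integer points in a large ball. Math. Ann. 312 (1998)
12. Eppstein, D., Har-Peled, S., Nivasch, G.: Grid peeling and the affine curve-shortening flow. arXiv:1710.03960
13. Bárány, I., Larman, D.G.: Convex bodies, economic cap coverings, random polytopes. Mathematika 35 (1988)
14. Clarkson, K.L., Shor, P.W.: Applications of random sampling in computational geometry, II. Discrete Comput. Geom. 4 (1989)
15. Dudley, R.M.: Metric entropy of some classes of sets with differentiable boundaries. J. Approx. Theory 10 (1974)
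16. Radzik, T.: Newton's method for fractional combinatorial optimization. Proc. FOCS (1992)
17. Barvinok, A.: A Course in Convexity. American Mathematical Society (2002)
18. Kaibel, V., Weltge, S.: Lower bounds on the sizes of integer programs without additional variables. Math. Program. 154 (2015)

## Appendix A: Omitted Proofs

**Proof of Lemma 2.1.** After an affine map, we may assume that $Z=\mathbb Z^k$ and that $K$ is the convex hull of its integer points. We use induction on $k$; the case $k=1$ is clear.

If $K$ is $2k\omega_k$-flat, its integer points lie on $O(1)$ lattice hyperplanes. Each vertex of $K$ is a vertex of the integer hull of its slice. The claim follows from $\beta_{k-1}\le\beta_k$.

Otherwise $K$ is full-dimensional. Take $o$ and $E$ from (F4). The set $o+E/2$ is not $\omega_k$-flat, so it contains an integer point $y$, and $y+E/2\subseteq K$. By averaging, some translate of $E/4$ contains at least $\mathrm{vol}(E/4)$ integer points. Their differences lie in $E/2$. Thus
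$$G(K)\ge G(E/2)\ge\mathrm{vol}(E/4)\ge(4k)^{-k}\mathrm{vol}(K),$$
and (F1) applies. ∎

**Proof of Lemma 2.2.** Let $K$ be the convex hull of the block. Every term but the last has $\|\nabla\sigma_i\|\gtrsim1/R$. Consider those with $\gamma/2<\|\nabla\sigma_i\|\le\gamma$, and put $\nu_i=-\nabla\sigma_i/\|\nabla\sigma_i\|$. Then
$$\nu_i^\top(x_i-x_j)\ge3/\gamma\ \ (i<j),\qquad\nu_i^\top(x_i-x)\ge-2/\gamma\ \ (x\in K).$$
The points $w_i=x_i+R\nu_i$ therefore satisfy $R-2/\gamma\le\mathrm{dist}(w_i,K)\le R$ and
$$\|w_i-w_j\|^2\ge4R(\nu_i-\nu_j)^\top(x_i-x_j)\ge4R/\gamma.$$

Let $\rho=\sqrt{R/\gamma}$, so that $1/\gamma\lesssim\rho\lesssim R$. The open balls of radius $\rho$ around the $w_i$ are disjoint. They lie in the set where $|\mathrm{dist}(\cdot,K)-R|\le\rho+2/\gamma$, whose volume is $O(R^{k-1}\rho)$ by Steiner's formula. So there are $O((R\gamma)^{(k-1)/2})$ of them. Sum over $\gamma=g,g/2,g/4,\dots$ ∎

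**Proof of Lemma 3.2.** Primitive vectors have positive density, so for large $Q$ there are $\gtrsim Q^n$ of them with $Q\le\|v\|\le2Q$. Put $\lambda=\eta Q^{1/(n-1)}$ with $0<\eta\le1$.

Let $w$ be primitive with $\|w\|<\lambda$. The space $w^\perp$ is spanned by the integer vectors $w_r\mathbf e_s-w_s\mathbf e_r$, where $\mathbf e_r$ are the coordinate vectors. These have length at most $Q$. By (F2) and (F5), $O(Q^{n-1}/\|w\|)$ integer vectors of length at most $2Q$ are orthogonal to $w$.

Summing over $w$ gives $O(Q^{n-1}\lambda^{n-1})=O(\eta^{n-1}Q^n)$ vectors. Discard them. For a small constant $\eta$, the remaining set $V$ still has $\gtrsim Q^n$ members. For $v\in V$, the lattice $\Gamma_v$ has no nonzero vector shorter than $\lambda$, and $\det\Gamma_v\lesssim\lambda^{n-1}$. Now (F5) gives (a).

For (b), let $v,v'\in V$ have unit vectors $\nu,\nu'$. The case $v'=-v$ is clear. If $v'\ne\pm v$, then by (a) some $w\in\Gamma_v$ with $\|w\|\lesssim\lambda$ has $v'^\top w\ne0$. This number is an integer, so
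$$\|\nu'-\nu\|\,\|w\|\ge|\nu'^\top w|\ge1/(2Q).$$
Hence $\|\nu'-\nu\|\gtrsim1/(Q\lambda)$. ∎
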